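# A Short Proof of the Separability Criterion for Best Response Algorithms in Potential Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider finite best-response potential games with unique best responses, in which a random set of players revises at each round, the support of its law being fixed. Coucheney, Durand, Gaujal and Touati proved that the best response algorithm converges almost surely to a pure Nash equilibrium in all such games if and only if this support is separable. We prove their theorem in two paragraphs, with no induction on the number of players and no analysis of recurrent states. The elimination process that defines separability is run once. If it removes every player, its order provides improving moves. Otherwise, the modular game of the original proof, played by the remaining players, is a counterexample. Under the same assumptions, the criterion also holds for logit responses with vanishing noise.**

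Keywords—Potential Games; Best Response; Separability; Logit Dynamics.

## I. Introduction

Potential games go back to Rosenthal [1] and to Monderer and Shapley [2]. In a finite potential game, a player who improves her payoff while the others stay put raises the potential, so a sequence of such moves must end at a pure Nash equilibrium (NE). Players who move together can lower the potential, and the Best Response Algorithm (BRA) may then cycle.

Which families of revision sets guarantee convergence? For best-response potential games with unique best responses, Coucheney, Durand, Gaujal and Touati [3, Theorem 4] showed that these are exactly the *separable* families. Their result is recalled in [4], and their paper is the subject of the seminar notes [5]. We know of no proof other than the original one, which obtains sufficiency by contradiction from an extremal recurrent profile, and necessity by induction on the number of players.

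The present paper reads both directions off a single run of the elimination process that defines separability. Two ingredients come from [3]: the use of the elimination order to isolate one moving player, and the game based on a sum modulo a prime, with identity (2) below. The main simplification is to let that game be played only by the players who survive the elimination. It then refutes every non-separable family directly. The set of survivors is familiar in coding theory as the *stopping set* at which iterative erasure decoding stalls [6]. Passing from finite improvement paths to almost sure convergence is standard, see for example [7].

Section II fixes the model. Section III contains the whole proof, which relies on no earlier result about games, and recovers the game-dependent variant given in [3]. The remaining sections are complements: Section IV treats smoothed best responses, and Section V gives three examples.

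## II. Potential Games, Revision Laws and the Best Response Algorithm

A finite game $\mathfrak G$ is given by

- a set of players $\mathcal N=\{1,\dots,N\}$;
- a finite nonempty set of actions $\mathcal A_k$ for each player $k$, the set of profiles being $\mathcal A=\prod_k\mathcal A_k$;
- a payoff $u_k:\mathcal A\to\mathbb R$ for each player $k$.

The two assumptions of this section are those of [3]. They are in force throughout.

**Assumption 1 (Unique best responses).** For every player $k$ and profile $x$, the function $\alpha\mapsto u_k(\alpha,x_{-k})$ has a single maximizer, written $\mathrm{BR}_k(x)$.

Player $k$ is *satisfied* at $x$ if $x_k=\mathrm{BR}_k(x)$. A NE is a profile at which every player is satisfied.

**Definition 1 (BR-potential game [8]).** The game is a *BR-potential game* if there is a function $F:\mathcal A\to\mathbb R$ such that $F(\cdot,x_{-k})$ and $u_k(\cdot,x_{-k})$ have the same maximizers, for all $k$ and $x$.

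This class contains the exact potential games, and in particular the games in which all players have the same payoff. By Assumption 1,

$$F(\mathrm{BR}_k(x),x_{-k})>F(x)\quad\text{whenever $k$ is unsatisfied at $x$.}\tag{1}$$

A *revision law* $\rho$ assigns to each profile $x$ a probability distribution $\rho_x$ on the subsets of $\mathcal N$.

**Assumption 2 (Fixed covering support).** All the distributions $\rho_x$ have the same support $\mathcal F$, and every player belongs to some set of $\mathcal F$.

Let $\delta>0$ be the minimum of $\rho_x(K)$ over $x\in\mathcal A$ and $K\in\mathcal F$. Let $\mathrm{BR}_K(x)$ be the profile obtained from $x$ by replacing $x_k$ with $\mathrm{BR}_k(x)$ for all $k\in K$ at once.

**Algorithm 1:** BRA($\rho$)

```
at each round:
    draw a set of players K from ρ_x
    x := BR_K(x)
```

Once at a NE, the algorithm stays there. We say that it *converges* if it reaches a NE in finite time almost surely, from every initial profile. This is the Markov chain analyzed in the proof of [3, Theorem 4]. Termination tests are discussed in Example 3.

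## III. Separability and Convergence

**Definition 2 (Separable family [3]).** Start with $S=\mathcal N$. As long as some $K\in\mathcal F$ meets $S$ in a single player $k$, remove $k$ from $S$, and say that $K$ *eliminates* $k$. The family $\mathcal F$ is *separable* if the process ends with $S=\emptyset$.

This is Definition 3 of [3], where the process is described through the shrinking sets $K\cap S$.

**Theorem 3 (Separability criterion [3]).** *Let $\mathcal F$ be a family of subsets covering $\mathcal N$.*

*a) If $\mathcal F$ is separable, then BRA($\rho$) converges in every finite BR-potential game over $\mathcal N$ with unique best responses, for every revision law $\rho$ with support $\mathcal F$.*

*b) If $\mathcal F$ is not separable, then there is such a game, with identical payoffs, and an initial profile from which BRA($\rho$) never reaches a NE, for any revision law $\rho$ with support $\mathcal F$.*

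*Proof:* Run the elimination to its end, in any order, and let $S$ be the set of remaining players.

*a) Sufficient condition ($S=\emptyset$):* Suppose that $x$ is not a NE. Among the players unsatisfied at $x$, let $k$ be the first to be eliminated, and let $K$ be the set that eliminates her. The other members of $K$ were eliminated before $k$, so they are satisfied. Drawing $K$ therefore moves $k$ alone, and raises $F$ by (1). Repeating this step leads to a NE in fewer than $|\mathcal A|$ rounds. Hence, whatever the past, the next $|\mathcal A|$ rounds reach a NE with probability at least $\delta^{|\mathcal A|}$, and a NE is reached almost surely.

*b) Necessary condition ($S\ne\emptyset$):* Fix a prime $p>N$. Give the players of $S$ the action set $\mathbb Z/p\mathbb Z$, and the other players the single action $0$. Let $s(x)=\sum_k x_k\in\mathbb Z/p\mathbb Z$, and pay everybody $1$ if $s(x)=0$ and $0$ otherwise. The unique best response of $k\in S$ is $x_k-s(x)$. Thus $x$ is a NE exactly when $s(x)=0$, and

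$$s(\mathrm{BR}_K(x))=\bigl(1-|K\cap S|\bigr)\,s(x).\tag{2}$$

For $K\in\mathcal F$ we have $|K\cap S|<p$, and $|K\cap S|\ne1$ because the elimination has stopped. So each round multiplies $s$ by a nonzero element of the field $\mathbb Z/p\mathbb Z$, and a run that starts with $s=1$ never reaches a NE. ∎

The two conclusions exclude each other, so the proof also shows that separability does not depend on the order of elimination.

For comparison, the modular game serves in [3] only to show that $\mathcal F$ contains a singleton. That player is then deleted from the revision law, every game with $N-1$ players is lifted to a game with $N$ players to show that the reduced law still converges, and the induction hypothesis is applied. Part b) needs none of these reductions. Part a) needs neither the recurrent classes of the chain nor the restatement of separability by an ordered list of sets [3, Eq. (8)].

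The argument of part a) also gives the game-dependent condition of [3, Corollary 6]. Color the players of a game $\mathfrak G$ so that no player's payoff depends on the action of another player of the same color. Call $\mathcal F$ *$\mathfrak G$-separable* if, for some such coloring and some separable family $\mathcal H$ over the colors, $\mathcal F$ contains the set of all players with a color in $C$, for each $C\in\mathcal H$. Separable families are $\mathfrak G$-separable, as one sees by giving each player her own color.

**Corollary 4 (Convergence under $\mathfrak G$-separability [3]).** *Under Assumptions 1 and 2, if $\mathfrak G$ is a finite BR-potential game and $\mathcal F$ is $\mathfrak G$-separable, then BRA($\rho$) converges.*

*Proof:* At a profile that is not a NE, take the first eliminated color that has an unsatisfied player, and the set $C\in\mathcal H$ that eliminates it. When the players with a color in $C$ revise, only the unsatisfied players of that one color move. Their best responses do not depend on each other's actions, so the outcome is the same as if they moved in turn. Hence $F$ increases by (1), and we conclude as in part a). ∎

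## IV. Extension to Logit Responses

In the smoothed algorithm, each player $k$ of the revision set independently picks action $\alpha$ with probability proportional to $\exp(\theta u_k(\alpha,x_{-k}))$, where $\theta\ge0$. This is the logit-response dynamics of [9]. Every unilateral change has positive probability, so the chain is irreducible. Let $\pi_\theta$ be its stationary distribution, and let $E$ be the set of NE.

Part a) below is [3, Theorem 9], proved there with the Markov chain tree theorem; see also [10] for weakly acyclic games. A standard continuity argument for perturbed chains (cf. [7]) is enough. Part b) shows that the failure exhibited for two players in [3, Example 4] occurs for every non-separable family.

**Theorem 5 (Separability criterion for logit responses).** *Under Assumptions 1 and 2:*

*a) If $\mathfrak G$ is a finite BR-potential game and $\mathcal F$ is $\mathfrak G$-separable, then $\pi_\theta(E)\to1$ as $\theta\to\infty$.*

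*b) If $\mathcal F$ is not separable, then in the game constructed for Theorem 3 b), $\pi_\theta(E)\le1/(1+\delta)$ for all $\theta\ge0$.*

*Proof:*

*a) Sufficient condition:* By Assumption 1, the transition matrix tends to the matrix $P$ of BRA($\rho$) as $\theta\to\infty$. Every limit point $\pi$ of $\pi_\theta$ therefore satisfies $\pi P=\pi$. By Corollary 4, $\pi(E)=\lim_{t\to\infty}(\pi P^t)(E)=1$. The claim follows by compactness.

*b) Necessary condition:* In this game, a revising player of $S$ behaves as follows. With probability $\eta=p/(e^\theta+p-1)$ she *experiments*, that is, picks a uniform action. Otherwise she plays her best response.

By (2), a round with no experiment neither enters nor leaves $E$. After a round with at least one experiment, $s$ is uniform on $\mathbb Z/p\mathbb Z$. From any profile, the probability of such a round is at most $N\eta$. It is at least $\delta\eta$, because some set of $\mathcal F$ meets $S$. The stationary flows out of $E$ and into $E$ are equal, so

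$$\pi_\theta(E)\,\delta\eta\,\frac{p-1}{p}\;\le\;\bigl(1-\pi_\theta(E)\bigr)\,N\eta\,\frac1p .$$

Since $p-1\ge N$, this gives $\delta\,\pi_\theta(E)\le1-\pi_\theta(E)$. ∎

## V. Examples

Example 1 shows why the modular game is restricted to the survivors. Example 2 shows that it cannot always be replaced by a game with two actions per player, such as a parity game. Example 3 concerns termination tests.

**Example 1 (A non-separable family with a singleton).** Let $N=4$ and $\mathcal F=\{\{1\},\{1,2,3\},\{2,3,4\}\}$. The elimination stops at $S=\{2,3,4\}$. With $p=5$, the three revision sets multiply $s$ by $1$, $-1$ and $-2$, so a nonzero sum stays nonzero. If player 1 also had the action set $\mathbb Z/5\mathbb Z$, drawing $\{1\}$ would produce a NE at once.

**Example 2 (Two actions are not enough).** Let $N=3$ and let $\mathcal F$ consist of all sets of at least two players. This family is not separable. Yet BRA($\rho$) converges in every BR-potential game with unique best responses and at most two actions per player.

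It suffices to show that the set $T$ of profiles from which no NE can be reached is empty. Suppose not, and let $x$ maximize $F$ on $T$. No round leads out of $T$. If some player were satisfied at $x$, pairing her with an unsatisfied player would raise $F$ within $T$. So all three players are unsatisfied.

Name the actions so that $x=000$. Then $110,101,011,111\in T$. By (1), the profiles $100,010,001$ have a larger potential than $x$, so they lie outside $T$. At $110$, player 1 is unsatisfied because $F(010)>F(000)\ge F(110)$. Player 3 is unsatisfied too, since otherwise drawing $\{1,3\}$ would lead to $010$. Hence player 3 is satisfied at $111$. By symmetry so are the other two, and $111\in T$ is a NE, a contradiction.

**Example 3 (Termination tests).** The pseudocode of [3, Algorithm 2] keeps one flag per player, recording whether her latest revision left her action unchanged, and halts when all flags are raised. Taken literally, this test can stop the chain too early.

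Take two players who revise one at a time, with the common payoff

$$F(a,a)=1,\qquad F(b,a)=0,\qquad F(a,b)=2,\qquad F(b,b)=3.$$

From $(a,a)$, the draws $\{1\},\{2\},\{2\}$ raise both flags and end at $(a,b)$, which is not a NE.

The remedy is to lower all flags after any round that changes the profile. The algorithm then halts only at a NE and, by Assumption 2, halts almost surely once it reaches one. Theorem 3 therefore also holds for this halting version.
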